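# Estimating the Sliced 1-Wasserstein Distance to Relative Error in Almost-Linear Time by Thinning Cumulative Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the Sliced Wasserstein (SW) distance spend about $N$ operations per random direction on measures with $N$ atoms, but a relative error guarantee can require polynomially many directions. We give an estimator, built only on cumulative distribution functions (CDFs) of subsets of the data, that avoids this cost. For arbitrary weighted measures on $N$ points of $\mathbb R^d$, it approximates $\mathrm{SW}_1$ within a factor $1\pm\varepsilon$, with probability $0.9$, in $\varepsilon^{-2}dN^{1+o(1)}$ real arithmetic and sampling operations. The one assumption is that $1/\varepsilon$ and the ratio of the diameter to $\mathrm{SW}_1$ are at most quasi-polynomial in $N$. In fixed dimension the cost is then $\varepsilon^{-2}N\,\mathrm{polylog}\,N$. We also prove two lower bounds. Averaging over uniform directions can require $N^{1-1/d-o(1)}$ directions. Under the randomized Strong Exponential Time Hypothesis, approximating $\mathrm{SW}_p$ for $p>2$ within a factor 2 requires time $N^{p-1-\delta}$, for any $\delta>0$, in a large enough constant dimension.

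## 1 Introduction

The Sliced Wasserstein distance [1, 2] averages the transport cost between one-dimensional projections of two measures. Its appeal is that one projection is handled by a sort, so it is usually described as computable in near-linear time. That description counts the cost of one direction. It leaves open the cost of approximating the average.

The usual Monte Carlo bounds are additive [3], and say little when the two measures are close. Orthogonal directions [4], quasi-Monte Carlo [5], spherical designs [6] and control variates [7] improve the quadrature on the sphere. For even $p$ and samples from Sobolev densities, Douzal, Dieuleveut and Scornet [8] reach the additive statistical error in a time that approaches linear as the smoothness grows. In the plane, Carrière, Cuturi and Oudot [9] compute $\mathrm{SW}_1$ exactly in time $O(N^2\log N)$. We know of no earlier almost-linear time algorithm with a worst-case relative error guarantee, even in the plane.

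Vauthier, Mérigot and Korba [10] recently proposed to replace sorting by evaluations of projected CDFs at random thresholds. Since CDFs add over subsets of the data, their estimators parallelize well. They report a somewhat worse trade-off between time and accuracy than sorting, and ask for better variance reduction.

In this work, we show that the additivity of CDFs gives an estimator of $\mathrm{SW}_1$ that is polynomially faster in the worst case than both their estimator and the sorting one. Up to a factor $N^{o(1)}$, it costs $\varepsilon^{-2}$ passes over the input, provided the parameter $\Lambda$ of Theorem 3.3 is polylogarithmic. The estimator splits the data along a random tree. Small cells propose hyperplanes at which their own CDFs disagree. When cells are merged, proposals are rejected to the extent that the disagreements cancel. What reaches the root is an exact Poisson sample with intensity proportional to $|F_{\mu_\theta}(t)-F_{\nu_\theta}(t)|$. The main step is an inequality showing that a random cell inherits the cancellation present in the whole data set (Proposition 3.4).

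Several ingredients are classical: randomly shifted quadtrees for transport [11, 12], random projection to few dimensions [13], Poisson thinning [14], and the correction of overcounting by rejection [15]. The representation of Gaussian bumps as mixtures of half-spaces comes from approximation theory [16, 17]. For lattices, polylogarithmic average discrepancy is known for both polytopes [18] and half-spaces [19, 20]. Our inequality deduces a bound for boxes from a bound for half-spaces, for any signed measure.

Section 2 fixes notation. Section 3 defines the estimator and states its guarantees, Section 4 gives applications, and Section 5 states the lower bounds. The main proofs are in the appendices.

## 2 Background

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. The average over a set $U$ with respect to Lebesgue measure is $\operatorname{avg}_U$. The letter $C$ denotes an absolute constant that may change between occurrences. Boxes and cubes are axis-parallel.

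**Sliced Wasserstein distance.** Let $\mu_\theta$ be the image of $\mu$ under $x\mapsto\theta\cdot x$. Then $\mathrm{SW}_p^p(\mu,\nu)=\mathbb E\,\mathrm W_p^p(\mu_\theta,\nu_\theta)$, with $\theta$ uniform on $\mathbb S^{d-1}$. On the line, $\mathrm W_1$ is the $L^1$ distance between CDFs [21, Theorem 2.9].

Call a compactly supported signed measure $\tau$ *balanced* if its total mass is zero. For such a measure, set
$$F_\tau(g,t):=\tau(\{x: g\cdot x\le t\}),\qquad \|\tau\|:=\iint|F_\tau(g,t)|\,dt\,d\gamma(g).$$
By homogeneity,
$$\|\mu-\nu\|=c_d\,\mathrm{SW}_1(\mu,\nu),\qquad c_d:=\mathbb E_\gamma|g|.\tag{1}$$
Here $c_1=\sqrt{2/\pi}$, $c_dc_{d+1}=d$, and $c_1\le c_d\le\sqrt d$.

Throughout, $\sigma:=\mu-\nu=\sum_{i=1}^N\sigma_i\delta_{x_i}$ is nonzero and $\sum_i|\sigma_i|\le2$. After translating and scaling, we assume $x_1=0$ and $\max_i|x_i|=1/2$. The diameter of the points then lies in $[1/2,1]$, and $\|\sigma\|\le1$.

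**Poisson processes.** For $I>0$, an *$I$-sample* of $\tau$ is a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $I|F_\tau(g,t)|\,d\gamma(g)\,dt$. Its cardinality is Poisson with mean $I\|\tau\|$. A union of independent Poisson processes is Poisson, and the intensities add. Keeping each point independently with a probability depending on its position multiplies the intensity by that probability [22].

**Model of computation.** Arithmetic operations, comparisons, square roots and logarithms of real numbers have unit cost. So does drawing a uniform or Gaussian variable.

## 3 The thinning estimator

**Dipoles.** For $\tau=q(\delta_a-\delta_b)$, the function $|F_\tau(g,\cdot)|$ equals $|q|$ between $g\cdot a$ and $g\cdot b$, and vanishes elsewhere. Hence $\|\tau\|=c_1|q||a-b|$.

To draw an $I$-sample of $\tau$, first draw its Poisson cardinality. For each point, take the component of $g$ along $a-b$ with density proportional to $|s|e^{-s^2/2}$, and the other components standard Gaussian. Then take $t$ uniform between $g\cdot a$ and $g\cdot b$. The expected cost is $O(d(1+I\|\tau\|))$.

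**Merging.** Suppose we have independent $I$-samples of balanced measures $\tau_1,\dots,\tau_s$. Take their union, and keep each point $(g,t)$ with probability
$$\frac{|\sum_jF_{\tau_j}(g,t)|}{\sum_j|F_{\tau_j}(g,t)|}.\tag{2}$$
Since $F_\tau$ is linear in $\tau$, the result is an $I$-sample of $\sum_j\tau_j$.

**The tree.** Fix $k\ge1$, $I\ge1$ and a matrix $A\in\mathbb R^{k\times d}$. Let $\rho$ be the smallest power of two that is at least $\max(1,4\max_i|Ax_i|_\infty)$. Draw $\xi$ uniformly in $[0,\rho/2)^k$. The root is the cube $[-\rho/4,3\rho/4)^k-\xi$, which contains every $Ax_i$. Each cube of side greater than $1/I$ is split into $2^k$ equal children, and only those containing some $Ax_i$ are stored.

For a stored cube $Q$, let $N_Q$ be the number of indices $i$ with $Ax_i\in Q$, and let $c_Q$ be the point $x_i$ with the smallest such index. Set
$$\bar\sigma_Q:=\sum_{Ax_i\in Q}\sigma_i,\qquad \sigma_Q:=\sum_{Ax_i\in Q}\sigma_i(\delta_{x_i}-\delta_{c_Q}).\tag{3}$$
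For empty cubes, both are zero. At the root, $\sigma_Q=\sigma$. At an internal node,
$$\sigma_Q=\sum_{Q'\text{ child of }Q}\big[\sigma_{Q'}+\bar\sigma_{Q'}(\delta_{c_{Q'}}-\delta_{c_Q})\big].\tag{4}$$
The *pieces* of a leaf are the dipoles in (3). The pieces of an internal node are the measures $\sigma_{Q'}$ and the dipoles in (4).

**Definition 3.1 (sampler).** Go through the tree from the leaves to the root. At each node, draw independent $I$-samples of its dipole pieces and merge them, by (2), with the samples returned by its children. Let $\Pi_I$ be the output of the root.

By induction, $\Pi_I$ is an $I$-sample of $\sigma$ for every value of $A$ and $\xi$. In particular, $|\Pi_I|/(c_dI)$ is an unbiased estimator of $\mathrm{SW}_1(\mu,\nu)$, with relative variance $1/(I\|\sigma\|)$. The tree affects only the running time.

**Definition 3.2 (estimator).** Draw $A\in\mathbb R^{k\times d}$ with independent standard Gaussian entries. For $I=1,2,4,\dots$, run the sampler with this $A$ and otherwise fresh randomness. Stop as soon as $|\Pi_I|\ge200/\varepsilon^2$, and return $|\Pi_I|/(c_dI)$.

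**Theorem 3.3.** *Let $\mu\ne\nu$ be probability measures, with arbitrary weights, supported on a set of $N$ points of $\mathbb R^d$ of diameter $D$. Let $\varepsilon\in(0,1/2]$ and*
$$\Lambda:=\log\frac{2ND}{\varepsilon\,\mathrm{SW}_1(\mu,\nu)}.$$
*With probability at least $0.9$, the estimator returns $\mathrm{SW}_1(\mu,\nu)$ within a factor $1\pm\varepsilon$, after a number of operations at most*

*(i) $\varepsilon^{-2}\,d\,N^{1+2/k}(C\Lambda)^{k+4}$, for any choice of $1\le k\le N$;*

*(ii) $C_d\,\varepsilon^{-2}N\Lambda^{d+4}$, for $k=d$, where $C_d$ depends only on $d$.*

*In particular, if $\Lambda\le(\log N)^{O(1)}$, the choice $k=\lceil\sqrt{\log N/\log\log N}\,\rceil$ gives*
$$\varepsilon^{-2}\,d\,N\exp\big(O(\sqrt{\log N\log\log N})\big)$$
*operations, uniformly in the dimension.*

The algorithm does not need to know $\Lambda$.

**Why few proposals are made.** Evaluating (2) at a node $Q$ costs $O(dN_Q)$. On average this is done $Iw_Q$ times, where $w_Q$ is the sum of the norms of the pieces of $Q$. The last round has $I\approx\varepsilon^{-2}/\|\sigma\|$, and the numbers $N_Q$ sum to $N$ on each level. It therefore suffices to show that $w_Q$ is not much larger than $\|\sigma\|$.

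This is not obvious. The norm $\|\sigma\|$ may be small because of cancellations between distant points, and cutting out a cell could destroy them. The following inequality shows that a random cell nearly preserves them.

**Proposition 3.4 (half-spaces control boxes).** *Let $B$ be an $m\times d$ standard Gaussian matrix, and let $R\subset\mathbb R^m$ be a fixed box with sides $R_1,\dots,R_m$. Fix $r>0$ and an integer $n\ge1$. Let $U\subset\mathbb R^m$ be a box with all sides at least $r$, which may depend measurably on $B$. Then*
$$\mathbb E_B\operatorname*{avg}_{z\in U}\big|\sigma(\{x:Bx\in z+R\})\big|\le\frac1r\Big(14m^2(2n+1)^m\|\sigma\|+2^{2-n}\sum_jR_j\Big).$$

The bound does not depend on $d$. It is exponential in $m$, which is why the tree is built in a projection of small dimension $k$.

## 4 Practical Applications

**Inputs of bounded precision.** Suppose the coordinates are integers of absolute value at most $V$, and the weights are multiples of $1/V$. Then $\Lambda=O(\log(NdV/\varepsilon))$.

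To see this, take an atom $x$ of $\sigma$. For any other atom $y$, we have $\mathbb P(|g\cdot(x-y)|\le s)\le s$. So with probability at least $1/2$, no other atom projects within $1/(2N)$ of $g\cdot x$. The function $F_\sigma(g,\cdot)$ jumps by at least $1/V$ at $g\cdot x$, and is then constant on an interval of length $1/(2N)$ on each side. Thus $\|\sigma\|\ge1/(4NV)$, while $D\le2V\sqrt d$.

**Persistence diagrams.** Up to normalization, the sliced distance between persistence diagrams in [9] is $\mathrm{SW}_1$ between two planar point clouds of equal size. Theorem 3.3(ii) approximates it within $1\pm\varepsilon$ in $O(\varepsilon^{-2}N\Lambda^6)$ operations.

**Optimal importance sampling.** The stopping rule depends only on cardinalities. Given these, the points $(g,t)$ of the last round are independent, and $(\theta,u)=(g,t)/|g|$ has density proportional to $|F_{\mu_\theta}(u)-F_{\nu_\theta}(u)|$. This is the zero-variance proposal for the $\mathrm{SW}_1$ integral of [10].

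The direction $\theta$ has density proportional to $\mathrm W_1(\mu_\theta,\nu_\theta)$, which is the energy-based slicing law of [23] with linear energy. We obtain at least $200/\varepsilon^2$ exact samples from both laws at no extra cost.

## 5 Lower bounds

**Uniform directions.** The sorting estimator averages $\mathrm W_1(\mu_{\theta_l},\nu_{\theta_l})$ over $L$ directions. The CDF estimator of [10] averages $L$ nonnegative terms with these conditional means. Neither can match Theorem 3.3.

**Proposition 5.1.** *Fix $d\ge2$. There is a sequence of pairs $(\mu,\nu)$ in $\mathbb R^d$, with $N\to\infty$ atoms and $D/\mathrm{SW}_1=O(N)$, with the following property. If $L=o(N^{1-1/d}/\log^{d-1}N)$, then the ratio of either estimator to $\mathrm{SW}_1(\mu,\nu)$ tends to $0$ in probability. The directions may be dependent, provided that each is uniform.*

At $N$ operations per direction, these estimators thus need time $N^{2-1/d-o(1)}$. The example combines the thin, moment-matched perturbations of [24, 25] with the lattice estimate of [20].

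**Higher orders.** The randomized Strong Exponential Time Hypothesis (SETH) [26] states the following. For every $\delta>0$ there is a $q$ such that no bounded-error word-RAM algorithm solves $q$-SAT on $n$ variables in time $O(2^{(1-\delta)n})$.

**Theorem 5.2.** *Assume randomized SETH, and let $p>2$ and $\delta>0$. There is a dimension $d=d(p,\delta)$ in which no bounded-error word-RAM algorithm approximates $\mathrm{SW}_p$ within a factor $2$ in time $O(N^{p-1-\delta})$. This holds for uniform measures on $N$ points, with repetitions allowed and integer coordinates of size $N^{O(1)}$.*

On such inputs, $\mathrm W_p$ itself can be approximated in time $N^{2+o(1)}$ by minimum-cost flow [27]. Under SETH, slicing therefore makes the worst case harder when $p>3$. The reduction uses Chinese remaindering to lower the dimension, an idea used for other geometric problems in [28].

## 6 Conclusion

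For inputs of polylogarithmic precision, $\mathrm{SW}_1$ can be approximated to relative error in almost-linear time in every dimension. The algorithm relies on the additivity of CDFs, and on the fact that random cells inherit half-space cancellation.

**Limitations.** The results are theoretical. We have not run experiments, and the logarithmic factors in our bounds are large. Theorem 3.3 is stated for exact real arithmetic, and its cost depends on $\Lambda$. The tree is built from the pooled data, so we make no claim about privacy or federated communication.

**Future work.** The orders $1<p\le2$ remain open. Theorem 5.2 gives no superlinear bound there. Our upper bound does not extend directly, because $\mathrm{SW}_p$ depends on the mass shared by $\mu$ and $\nu$ and not only on their difference.

## Appendix A. Analysis of the thinning estimator

### A.1 Half-spaces control boxes

We write a smoothed box as a signed mixture of Gaussian bumps, and each bump as a signed mixture of half-spaces.

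**Lemma A.1.** *For every integer $n\ge1$ there is a function $\varphi:\mathbb R\to[0,1]$ with $\|\varphi-\mathbf 1_{[0,1]}\|_{L^1}\le2^{1-n}$, of the form*
$$\varphi(y)=\int e^{-(y-c)^2/(2a^2)}\,d\pi(c,a),$$
*where $\pi$ is a signed measure on $\mathbb R\times(0,\infty)$ of total variation at most $2n+1$.*

*Proof.* Let $\gamma_a$ be the density of $\mathcal N(0,a^2)$, and let $\varphi_a:=\gamma_a*\mathbf 1_{[0,1]}$. Translating $\mathbf 1_{[0,1]}$ by $s$ changes it by at most $2|s|$ in $L^1$. Hence $\|\varphi_a-\mathbf 1_{[0,1]}\|_{L^1}\le2a$.

Take $\varphi:=\varphi_{2^{-n}}$. Then
$$\varphi=\varphi_1+\sum_{a=2^{-1},\dots,2^{-n}}(\varphi_a-\varphi_{2a}),\qquad \varphi_a-\varphi_{2a}=\gamma_a*(\mathbf 1_{[0,1]}-\varphi_{\sqrt3a}).$$
A function $\gamma_a*h$ is a mixture of bumps with total variation $\|h\|_{L^1}/(a\sqrt{2\pi})$. This is less than $1$ for $\varphi_1$, and at most $2\sqrt3/\sqrt{2\pi}<2$ for each difference. ∎

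**Lemma A.2.** *For every $m\ge1$ there is a smooth function $\Psi$ with $\|\Psi'\|_{L^1}\le14m^{3/2}$ such that $e^{-|y|^2/2}=\mathbb E\,\Psi(\omega\cdot y)$ for all $y\in\mathbb R^m$, where $\omega$ is uniform on $\mathbb S^{m-1}$.*

*Proof.* For a standard Gaussian $Z$ in $\mathbb R^m$, we have $e^{-|y|^2/2}=\mathbb E\cos(Z\cdot y)$. So we may take $\Psi(t):=\mathbb E\cos(|Z|t)$. If $m=1$, then $\Psi(t)=e^{-t^2/2}$ and $\|\Psi'\|_{L^1}=2$.

Let $m\ge2$. Then $\Psi$ is the Fourier transform of the probability density $q(s)\propto|s|^{m-1}e^{-s^2/2}$ on $\mathbb R$. Put $u(s):=sq(s)$. The derivative $u'=(m-s^2)q$ is absolutely continuous, and
$$|u''|\le\Big(\frac{m(m-1)}{|s|}+(2m+1)|s|+|s|^3\Big)q.$$
The moments of $|Z|$ satisfy $(m-1)\mathbb E|Z|^{-1}=\mathbb E|Z|\le\sqrt m$ and $\mathbb E|Z|^3=(m+1)\mathbb E|Z|$. Thus $\|u\|_{L^1}\le\sqrt m$ and $\|u''\|_{L^1}\le(4m+2)\sqrt m$.

Since $|\Psi'|=|\hat u|$, we get $|\Psi'(t)|\le\sqrt m\min(1,(4m+2)/t^2)$. Integrating gives $\|\Psi'\|_{L^1}\le(8m+6)\sqrt m\le14m^{3/2}$. ∎

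*Proof of Proposition 3.4.* Translating $U$, we may assume $R=\prod_j[0,R_j]$. The boundary of $R$ does not affect the average. Let $f(y):=\prod_j\varphi(y_j/R_j)$.

*Smoothing error.* All factors lie in $[0,1]$, so
$$|f(y)-\mathbf 1_R(y)|\le\sum_j|\varphi-\mathbf 1_{[0,1]}|(y_j/R_j).$$
Take $y=Bx_i-z$ and average over $z\in U$. The $j$th term contributes at most $2^{1-n}R_j/r$. Since $\sum_i|\sigma_i|\le2$, replacing $\mathbf 1_R$ by $f$ costs at most $2^{2-n}\sum_jR_j/r$.

*Reduction to ridge functions.* By Lemma A.1, $f$ is a mixture, of total variation at most $(2n+1)^m$, of functions $\exp(-\sum_j(y_j-c_j)^2/(2a_j^2))$. By Lemma A.2, each of these is an average of functions $\Psi(v\cdot(y-c))$, with $v=(\omega_j/a_j)_j\ne0$. The mixing measures do not depend on $B$.

*One ridge function.* Fix $v$ and $c$. Write $\Psi(u)=\Psi(+\infty)-\int\mathbf 1_{u\le s}\Psi'(s)\,ds$. Since $\sigma$ is balanced,
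$$\int\Psi\big(v\cdot(Bx-z-c)\big)\,d\sigma(x)=-\int\Psi'(s)\,F_\sigma\big(B^\top v,\ s+v\cdot c+v\cdot z\big)\,ds.$$
For $z$ uniform in $U$, the variable $v\cdot z$ has density at most $1/(r|v|_\infty)\le\sqrt m/(r|v|)$. The average of the absolute value is therefore at most
$$\frac{\sqrt m\,\|\Psi'\|_{L^1}}{r|v|}\int|F_\sigma(B^\top v,t)|\,dt\le\frac{14m^2}{r}\int\big|F_\sigma(B^\top v/|v|,t)\big|\,dt.$$
The right side does not involve $U$. Moreover $B^\top v/|v|$ has law $\gamma$, so its expectation is $14m^2\|\sigma\|/r$. Integrating over the mixture completes the proof. ∎

### A.2 Cost of one round

For $\kappa\ge1$, let $\mathcal E$ be the event on $A$ that
$$|x_i-x_j|\le\kappa|A(x_i-x_j)|_\infty\quad\text{and}\quad|Ax_i|_\infty\le\sqrt{2\log(200kN)}\qquad\text{for all }i,j.$$
By a Gaussian tail bound, the second condition fails with probability at most $0.01$.

For $x\neq0$, we have $\mathbb P(|Ax|_\infty<|x|/\kappa)\le\kappa^{-k}$. So with $\kappa=(100N^2)^{1/k}$, the first condition also fails with probability at most $0.01$. If $k=d$, then $A$ is almost surely invertible, and the same failure probability holds with a $\kappa$ depending only on $d$. In both cases $\mathbb P(\mathcal E)\ge0.98$.

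**Proposition A.3.** *Let $I\ge1$ and $\lambda:=\log(200kN\kappa I)$. The number $\mathcal T_I$ of operations used by the sampler satisfies*
$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal T_I]\le dN\kappa\,(C\lambda)^{k+3}(1+I\|\sigma\|).$$

*Proof.* Put $T:=\sqrt{2\log(200kNI^2)}\le2\sqrt\lambda$. On $\mathcal E$ we have $\rho\le8T$. Every cube other than the root has a side $r$ that is a power of two in $(1/(2I),4T]$. There are $O(\lambda)$ such values.

Building the tree and setting up the dipoles costs $O(dkN\lambda)$. Given the tree, the expected cost of generating and thinning points is
$$O\Big(dI\sum_QN_Qw_Q\Big),\tag{5}$$
where $w_Q$ is the sum of the norms of the pieces of $Q$. On $\mathcal E$, a leaf has $w_Q\le2\kappa/I$. The leaves thus contribute $O(dN\kappa)$ to (5).

For internal nodes, we regroup the sum by data point. Fix an index $i$ and a value $r$ as above. Let $\mathcal E_r\subset\mathcal E$ be the event that, in addition, $2r\le\rho$. This event depends only on $A$. On $\mathcal E_r$, let $Q$ be the node of side $2r$ containing $Ax_i$. We will show that
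$$\mathbb E[\mathbf 1_{\mathcal E_r}w_Q]\le\kappa\,T\,(C\lambda)^{k+1}(\|\sigma\|+1/I).\tag{6}$$
Summing (6) over the $N$ indices and the $O(\lambda)$ values of $r$ bounds (5) and proves the proposition.

*Position of a child.* Fix one of the $2^k$ child positions, and write the corresponding child of $Q$ as $Q'=z+[0,r)^k$. Given $A$, the corner $z$ is uniform on a cube $U_0$ of side at least $r$. Indeed, if $Q$ is the root, its corner is uniform on a cube of side $\rho/2=r$. Otherwise $2r$ divides $\rho/2$, so the grid of side $2r$ has a uniform offset, and the corner of $Q$ is uniform on $Ax_i-[0,2r)^k$.

On $\mathcal E_r$, any two data points mapped into $Q$ are at distance at most $2\kappa r$. Hence
$$w_Q\le\sum_{Q'}\big(\|\sigma_{Q'}\|+2\kappa r|\bar\sigma_{Q'}|\big).\tag{7}$$

*Choice of parameters.* Put $\ell:=4\kappa Tr$, so that $\ell\ge r$ and $kr+\ell\le80k\kappa\lambda$. Let $n:=\lceil\log_2(80k\kappa\lambda I)\rceil=O(\lambda)$, and
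$$X:=14(k+1)^2(2n+1)^{k+1}\|\sigma\|+4/I\le(C\lambda)^{k+1}(\|\sigma\|+1/I).$$

*The mass of a child.* Apply Proposition 3.4 with $B=A$, $R=[0,r)^k$ and $U=U_0$, choosing $U$ arbitrarily outside $\mathcal E_r$. This gives
$$\mathbb E[\mathbf 1_{\mathcal E_r}|\bar\sigma_{Q'}|]\le X/r.\tag{8}$$

*The norm of a child.* We have $\|\sigma_{Q'}\|=\mathbb E_g\int|F_{\sigma_{Q'}}(g,t)|\,dt$, with $g\sim\gamma$ independent of $(A,\xi)$. Let $\mathcal G$ be the event that $|g\cdot(x_j-x_i)|\le T|x_j-x_i|$ for all $j$. Then $\mathbb P(\mathcal G^c)\le2Ne^{-T^2/2}\le I^{-2}$. By (3) and the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most
$$\sum_{Ax_j\in Q'}|\sigma_j|\,\mathbb E_g\big[\mathbf 1_{\mathcal G^c}|g\cdot(x_j-c_{Q'})|\big]\le2/I.$$

On $\mathcal E_r\cap\mathcal G$, every data point mapped into $Q'$ projects into the interval $J:=g\cdot x_i+[-\ell/2,\ell/2]$. This interval does not depend on $z$. The function $F_{\sigma_{Q'}}(g,\cdot)$ vanishes outside $J$, and for $t\in J$,
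$$|F_{\sigma_{Q'}}(g,t)|\le\big|\sigma(\{x:Ax\in Q',\ t-\ell\le g\cdot x\le t\})\big|+|\bar\sigma_{Q'}|.$$

For the first term, apply Proposition 3.4 with $m=k+1$. Take for $B$ the matrix $A$ with the extra row $g$, and take $R=[0,r)^k\times[-\ell,0]$ and $U=U_0\times J$. For the second term, use (8). After integration over $J$, each term contributes at most $\ell X/r$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E_r}\|\sigma_{Q'}\|]\le8\kappa TX+2/I.\tag{9}$$
Inserting (8) and (9) in (7), and summing over the $2^k$ children, gives (6). ∎

### A.3 Proof of Theorem 3.3

Write $S:=\|\sigma\|\le1$ and $K:=200/\varepsilon^2$. Consider all the rounds $I=1,2,4,\dots$, whether or not they are executed. Each $|\Pi_I|$ is Poisson with mean $IS$. Chebyshev's inequality and summation of geometric series give
$$\sum_{IS\le K/2}\mathbb P(|\Pi_I|\ge K)\le\frac4K,\qquad\sum_{IS>K/2}\mathbb P\big(\big||\Pi_I|-IS\big|>\varepsilon IS\big)\le\frac4{\varepsilon^2K}.$$
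With probability at least $0.96$, none of these events occurs. The algorithm then stops in a round with $IS>K/2$, so by (1) its output has relative error at most $\varepsilon$. It stops no later than the first round with $IS\ge2K$, and that round has $I<4K/S$.

By (1) and our normalization, $1/S\le3D/\mathrm{SW}_1(\mu,\nu)$. So there are $O(\Lambda)$ rounds with $I<4K/S$, and their values of $IS$ sum to at most $8K$. In these rounds, $\lambda\le C\Lambda$ in case (i), and $\lambda\le C_d\Lambda$ in case (ii).

By Proposition A.3, in case (i) their total expected cost on $\mathcal E$ is at most $\varepsilon^{-2}dN\kappa(C\Lambda)^{k+4}$. The same holds in case (ii) with $C_d$ in place of $C$. By Markov's inequality, the probability that $\mathcal E$ holds and the cost exceeds 25 times this bound is at most $0.04$.

The total failure probability is at most $0.04+0.04+0.02=0.1$. Finally, $\kappa\le100N^{2/k}$ in case (i), and $\kappa$ depends only on $d$ in case (ii). ∎

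## Appendix B. Proofs of the lower bounds

### B.1 Proof of Proposition 5.1

Implicit constants here depend on $d$. Let $\zeta$ be the uniform measure on $\{0\}\times[-1,1]^{d-1}$. Divide this cube into $n=M^{d-1}$ equal cells, with $M$ odd and large, and let $\zeta_n$ be uniform on their centres.

We use the theorem of Chen and Travaglini [20] for this grid. It states that, uniformly in $t\ge0$, the mean of $|F_{\zeta_n-\zeta}(\theta,t)|$ over the unit vectors $\theta$ of $e_1^\perp$ is $O(\log^{d-1}n/n)$. For $d=2$ this is elementary. Integrating in $t$ and using symmetry gives $\|\zeta_n-\zeta\|\lesssim\log^{d-1}n/n$.

Put $a:=n^{-1/d}\log n$ and $\beta:=(\delta_0-\delta_{ae_1})/2$. Define
$$\sigma:=2\beta^{*(2d-1)}*\zeta_n*\zeta_n,\qquad\sigma_\infty:=2\beta^{*(2d-1)}*\zeta*\zeta.$$
The positive and negative parts of $\sigma$ are probability measures $\mu,\nu$, with $N\asymp n$ atoms in total and bounded diameter. We do not rescale them. Convolution with a measure of total variation $1$ does not increase $\|\cdot\|$. Hence
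$$\|\sigma-\sigma_\infty\|\le4\|\zeta_n-\zeta\|=o(a^d).\tag{10}$$

For $s>0$, consider the cone $\mathcal C_s:=\{g:|g_j|\le sa|g_1|\text{ for all }j\ge2\}$. It satisfies $\gamma(\mathcal C_s)\lesssim(sa)^{d-1}$.

*Lower bound on the distance.* Let $g\in\mathcal C_{1/(20d)}$. The projection of $\sigma$ consists of $2d$ groups of atoms, lying within $a|g_1|/10$ of consecutive multiples of $ag_1$. The leftmost group has mass $\pm2^{2-2d}$. Thus $\int|F_\sigma(g,t)|\,dt\gtrsim a|g_1|$, and integrating over the cone gives $\|\sigma\|\gtrsim a^d$. In particular $D/\mathrm{SW}_1=O(N)$.

*Contribution outside a cone.* The projection of $\zeta$ is the convolution of the uniform laws on the intervals $[-|g_j|,|g_j|]$, $j\ge2$. Pair each of the $2(d-1)$ uniform factors in the projection of $\sigma_\infty$ with one factor $\beta$. Each pair has total variation at most $\min(1,a|g_1|/|g_j|)$. One factor $\beta$ remains, so
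$$\int|F_{\sigma_\infty}(g,t)|\,dt\le a|g_1|\prod_{j\ge2}\min\big(1,a|g_1|/|g_j|\big)^2.$$
For $b>0$ we have $\mathbb E\min(1,b/|g_j|)^2\lesssim b$. For $s\ge1$, the part of this expectation where $|g_j|>sb$ is $\lesssim b/s$. Together with (10), this shows that the complement of $\mathcal C_s$ contributes $O(a^d/s)+o(a^d)$ to $\|\sigma\|$.

*Conclusion.* By assumption $La^{d-1}\to0$, so we can choose $s\to\infty$ with $L(sa)^{d-1}\to0$. With probability tending to one, no sampled direction lies in $\mathcal C_s$. The terms with directions outside $\mathcal C_s$ contribute $o(\mathrm{SW}_1)$ to the expectation of either estimator. Markov's inequality concludes. ∎

### B.2 Proof of Theorem 5.2

We may assume $\delta<p-2$. Fix an integer $d>4p(p-1)/\delta$. We work in $\mathbb R^{d+1}$, with coordinates indexed from $0$. Consider a $q$-CNF formula with $n$ variables and $O(n^q)$ clauses, where $n$ is large. Constants may depend on $p$, $d$ and $q$.

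*Encoding assignments.* Put $m:=qd$ and $b:=\lceil n/(dm)\rceil$. Split the variables into blocks of size at most $b$, indexed by $(j,l)\in\{1,\dots,d\}\times\{1,\dots,m\}$. Choose distinct primes $\pi_{jl}\in[2^b,2^{b+1}]$.

A vector $a\in\mathbb Z^d$ encodes the assignment in which block $(j,l)$ takes the low-order bits of $a_j\bmod\pi_{jl}$. By the Chinese remainder theorem, every assignment is encoded by some $a\in[0,P]^d$, where $P:=2^{(b+1)m}$.

For a clause, let $\mathcal B$ be the set of blocks it meets, and let $\Pi$ be the product of their primes. Define its vector
$$c:=\sum_{(j,l)\in\mathcal B}(\Pi/\pi_{jl})\,e_j.$$
For $(j,l)\in\mathcal B$, the integer $c\cdot a$ is congruent modulo $\pi_{jl}$ to an invertible multiple of $a_j$. So $c\cdot a$ determines whether the clause is satisfied. Also $|c|_1\le H:=q2^{(b+1)q}$.

*Forbidden strips.* Put $\eta:=1/(4H)$. We list strips of the form $\{y\in\mathbb R^d:c\cdot y\in[\alpha,\beta]\}$, of two kinds:

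- $y_j\in[u+\eta,u+1-\eta]$, for each $j$ and each integer $u\in[-4P,4P)$;
- $c\cdot y\in[u-\frac14,u+\frac14]$, for each clause, with vector $c$, and each integer $|u|\le4PH$ that falsifies it.

There are $O(n^qPH)$ strips.

If the formula is unsatisfiable, the strips cover $[-4P,4P]^d$. Indeed, a point $y$ of this cube that avoids the first kind is within $\eta$ of an integer vector $a$ of the cube, in the sup norm. This vector falsifies some clause, and $|c\cdot y-c\cdot a|\le1/4$.

Suppose instead that $a\in[0,P]^d$ encodes a satisfying assignment. Then for every $y\in Y:=a+[-\eta/2,\eta/2]^d$ and every strip, $c\cdot y$ is at distance at least $\eta/2$ from $[\alpha,\beta]$.

*The point clouds.* Let $M$ be a positive integer, chosen below. Let $Z$ be the multiset consisting of the following points:

- for each strip, the points $(s,16Hc)$ with $s\in M^{-1}\mathbb Z\cap[-16H\beta-1,\,-16H\alpha+1]$;
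- for each $j$, the points $(0,se_j/(4P))$ with $s\in M^{-1}\mathbb Z\cap[-1,1]$.

The endpoints of these intervals are integers. Let $\mu$ be uniform on $Z$ together with $0$, and let $\nu$ be uniform on $Z$ together with $e_0$. Then $M\le N=O(n^qPH^2M)$.

Write a direction with $\theta_0\ne0$ as $\theta=\theta_0(1,y)$. After division by $\theta_0$, the two extra points project to $0$ and $1$.

*Unsatisfiable case.* Either $y$ lies in a strip, or $|y_j|>4P$ for some $j$. In both cases, the corresponding family in $Z$ projects to an arithmetic progression whose range contains $0$ and $\theta_0$, and whose step is at most $1/M$. Move the extra atom from $0$ to $\theta_0$ by shifting each intermediate atom of this progression to the next. The moves have length at most $1/M$ and total length $|\theta_0|\le1$. Hence
$$N\,\mathrm{SW}_p^p(\mu,\nu)\le M^{1-p}.$$

*Satisfiable case.* Let $y\in Y$, and divide the projections by $\theta_0$. Since $16H\cdot\eta/2=2$, the first families project outside $(-1,1)$. Since $|y_j|\le2P$, the second families project into $[-1/2,1/2]$.

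Thus neither measure has an atom in $(1/2,1)$, while $\mu$ has one more atom than $\nu$ to the left of this interval. It follows that $N\,\mathrm W_p^p(\mu_\theta,\nu_\theta)\ge(|\theta_0|/2)^p\gtrsim P^{-p}$.

For uniform $\theta$, the vector $y$ has density proportional to $(1+|y|^2)^{-(d+1)/2}$, which is $\gtrsim P^{-d-1}$ on $Y$. Therefore
$$N\,\mathrm{SW}_p^p(\mu,\nu)\gtrsim H^{-d}P^{-d-1-p}.$$

*Parameters.* Choose $M$ so that $M^{p-1}$ is a sufficiently large constant multiple of $H^dP^{d+1+p}$, up to rounding. The bounds on $\mathrm{SW}_p$ in the two cases then differ by a factor greater than $4$. An approximation within a factor $2$ decides satisfiability.

We have $\log_2P=n/d+O(1)$ and $\log_2H=n/d^2+O(1)$. Hence
$$(p-1)\log_2N\le(1+4p/d)\,n+O(\log n).$$
Multiplying the coordinates by $4PM$ makes them integers of size $N^{O(1)}$. The instance is built in time $O(PH^2M)\,\mathrm{poly}(n)$.

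An algorithm with running time $O(N^{p-1-\delta})$ would therefore solve $q$-SAT in time $2^{\alpha n}\mathrm{poly}(n)$, where
$$\alpha=\Big(1+\frac{4p}d\Big)\Big(1-\frac\delta{p-1}\Big)<1.$$
Neither $\alpha$ nor $d$ depends on $q$. This contradicts randomized SETH. ∎
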